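\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\tQ}{\tilde Q}
\newcommand{\tV}{\tilde V}
\newcommand{\Qmax}{Q_{\max}}
\newcommand{\Rmax}{R_{\max}}
\newcommand{\E}{\mathbb E}
\newcommand{\BC}{\textsc{Bayes-CPACE}}

\title{Bayes-CPACE Corrected: A Short Proof of PAC Optimal Exploration in Continuous Bayes-Adaptive Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of PAC optimal exploration for Bayes-Adaptive Markov Decision Processes (BAMDPs) with a Lipschitz value function. Our target is the main theorem of Lee, Choudhury, Hou and Srinivasa on \BC{}. That theorem is false as printed: on a three-state example, the algorithm errs forever with probability at least $1/2$. We therefore replace the rule that assigns values to samples. For the resulting algorithm we prove the claimed guarantee, under the same assumption and for the same numbers of neighbors, with a logarithmic factor removed from the bound. Steps shortly before a reset need an extra tolerance, which we show cannot be dropped. The proof follows a single bounded potential. Its only outside ingredients are the inequalities of Hoeffding and Markov.
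\end{abstract}

\section{Introduction}

An agent that is unsure which of several models describes its surroundings must weigh the reward of an action against what the action would reveal. A BAMDP turns this trade-off into a planning problem over states and beliefs. When these are continuous, experience has to be shared between nearby points.

\BC{} \cite{lee} does so with an optimistic nearest-neighbor estimate. Its main theorem says that the greedy policy is nearly optimal on all but a number of steps governed by a covering number. The argument builds an auxiliary ``known'' MDP, truncates the horizon, compares values in the two MDPs, and counts escapes from the known set. It imports results from five earlier works. All four of those steps can be replaced by one observation:
\begin{quote}
While the estimate stays fixed, the excess of the value it promises over the value its policy earns drifts upward at every mistake. This excess is bounded, so each change of the estimate can pay for only a limited number of mistakes.
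\end{quote}

The original argument also needs a uniform bound on the Bellman error. That bound fails, and the theorem fails with it. \emph{We thus do not prove the printed statement, which has no proof.} We refute it and prove its guarantee for a corrected algorithm. Our contributions are these:
\begin{enumerate}
\item A drift lemma that bounds the mistakes of optimistic greedy algorithms (Lemma~\ref{lem:drift}). It also applies to the unmodified \BC{} (Proposition~\ref{prop:original}).
\item A corrected update rule, with a complete proof of the PAC guarantee (Theorem~\ref{thm:main}).
\item Finite counterexamples to the printed theorem (Section~\ref{sec:examples}).
\end{enumerate}

\section{Preliminaries}

We fix notation, state the claim of \cite{lee}, and explain how our theorem differs from it.

\subsection{Bayes-Adaptive Markov Decision Process}

A BAMDP consists of finitely many latent MDPs, indexed by $\phi$, and a prior $b_0$ over them. Like the theorem of \cite{lee}, we work in its \emph{belief MDP}. A state is a pair $x=(s,b)$ of a physical state and a belief, and a \emph{tuple} $z=(x,a)$ adds an action. The reward $R(z)\in[0,\Rmax]$ is the latent reward averaged over $b$. To sample $x'\sim P(\cdot\mid z)$, one draws $\phi\sim b$, draws $s'$ from latent MDP $\phi$, and updates $b$ by Bayes' rule. We write $e_\phi$ for the belief concentrated on $\phi$, and $Z$ for the set of tuples whose state is reachable.

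With discount $\gamma\in[0,1)$, the Bellman operator is
\[
Bf(z)=R(z)+\gamma\,\E_{x'\sim P(\cdot\mid z)}\max_a f(x',a).
\]
Its fixed point satisfies $0\le Q^*\le\Qmax$, where $\Qmax\le\Rmax/(1-\gamma)$ is given. The optimal value is $V^*$, and the value of a stationary policy $\pi$ is $V^\pi$. Tuples carry the metric
\[
d\big((s,b,a),(s',b',a')\big)=\alpha\,d\big((s,a),(s',a')\big)+\|b-b'\|_1,
\]
built from an arbitrary metric on state-action pairs and a weight $\alpha>0$. As is implicit in \cite{lee}, maxima over actions are attained and all functions and policies are measurable. Ties are broken by a fixed rule.

\begin{definition}[Covering Number]
A $\rho$-cover is a subset of $Z$ that has a point within distance $\rho$ of every tuple of $Z$. It is minimal if no proper subset is a $\rho$-cover. The largest size of a minimal $\rho$-cover is $\mathcal N(\rho)$.
\end{definition}

Steps $t=1,2,\dots$ are numbered across episodes of length $T$, where $T=\infty$ means that there are no resets. Let $\ell_t$ be the number of steps left in the current episode, counting step $t$. The proof in \cite{lee} makes no use of a stopping rule, and we too consider runs of unlimited length. Stopping early can only reduce the counts that we bound.

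\subsection{Comparison of the Printed and Corrected Theorems}

Fix $\epsilon>0$ and $\delta\in(0,1)$. Let $L$ be a Lipschitz constant of $Q^*$, let $k$ be the number of neighbors, and put
\[
\rho=\frac{\epsilon}{2L},\qquad N=\mathcal N(\rho)<\infty,\qquad
m_0=\frac{2\Qmax}{\epsilon}\Big(kN+\log\frac2\delta\Big).
\]
Also put $\tQ_{\max}=\Rmax+\gamma\Qmax\ge\Qmax$. Theorem~3.1 of \cite{lee} asserts that if
\begin{equation}\label{eq:range}
\frac{\tQ_{\max}^2}{\epsilon^2}\log\frac{4N}{\delta}\le k\le\frac{4N}{\delta},
\end{equation}
then, with probability at least $1-\delta$, the greedy policies $\pi_t$ satisfy
\begin{equation}\label{eq:claim}
V^{\pi_t}(x_t)\ge V^*(x_t)-\frac{7\epsilon}{1-\gamma}
\end{equation}
on all but $m_0\log(\Rmax/\epsilon)$ steps.

Our theorem departs from this in two ways. First, sample values are computed from freshly simulated successors, and are rechecked when a nearby tuple is visited. Simulators of the latent MDPs are part of the setting of \cite{lee}, although the original update does not call them. Simulated draws are extra computation and are not counted as steps.

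Second, the original proof treats every step as if its episode lasted for a further $\frac1{1-\gamma}\log\frac{\Rmax}{\epsilon}$ steps. We obtain \eqref{eq:claim} for the steps where this is so, which are all steps when $T=\infty$. The following definition covers the other steps as well.

\begin{definition}[Mistake]
Step $t$ is a mistake if
\[
V^*(x_t)-V^{\pi_t}(x_t)>\frac{6\epsilon}{1-\gamma}+\gamma^{\ell_t}\Qmax,
\qquad\text{where }\gamma^\infty=0.
\]
\end{definition}

\subsection{Related Work}

Counting suboptimal steps as a measure of exploration is due to Kakade \cite{kakade}. The method of known MDPs and escape events goes back to Kearns and Singh \cite{ks}, and Strehl, Li and Littman \cite{sll09} give it a general form. Kakade, Kearns and Langford \cite{kkl} carried it to metric spaces, and our Lemma~\ref{lem:packing} reproves their covering bound. The estimator and the analysis in \cite{lee} come from C-PACE, by Pazis and Parr \cite{pp13}. Later work in that line \cite{pp16,pph} obtains better bounds for other algorithms. We know of no later proof or correction of the theorem of \cite{lee}.

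The arguments closest to ours come from regret analysis. Efroni et al.\ \cite{efroni} control finite-horizon real-time dynamic programming (RTDP) through bounded decreasing processes. He, Zhou and Gu \cite{hzg} sum a one-step recursion for the gap between optimistic and true values along a discounted trajectory. We use the same kind of recursion, take its positive part, and apply the exponential method of drift analysis \cite{hajek}.

Our update rule also has precedents. Backing up values at the visited state is the idea of RTDP \cite{bbs}. Sampling the backup, and accepting it only if it lowers the estimate appreciably, follows Rand-RTDP \cite{sll06}. We adapt these ideas to the nearest-neighbor estimate. Table~\ref{tab:proofs} sets the two proofs side by side.

\begin{table}[ht]
\centering
\begin{tabular}{ll}\toprule
Results imported in \cite{lee} & Replaced here by\\\midrule
Coverage of the known set & Lemma~\ref{lem:packing}\\
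Induced inequality, horizon truncation, Bernoulli count, greedy loss & Lemma~\ref{lem:drift}\\
Uniform Bellman error bound & Lemma~\ref{lem:sound} (corrected rule)\\\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab:proofs}
\end{table}

\section{Checked \BC{}: PAC Optimal Exploration by Drift}

We keep the estimate, the greedy policy and the criterion for storing samples from \cite{lee}. Only the values attached to the samples are computed differently.

\subsection{Definitions and Assumptions}

\begin{assumption}[Lipschitz Value Function]\label{ass:lip}
For all tuples, $|Q^*(z)-Q^*(z')|\le L\,d(z,z')$.
\end{assumption}

This is the standing hypothesis of the analysis in \cite{lee}. The two further assumptions there, Lipschitz latent models and belief contraction, serve as sufficient conditions for it. We need neither.

The estimate uses a \emph{cap} $U$ with $Q^*\le U\le\Qmax$. Algorithm~1 of \cite{lee} takes the best-case cap
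\[
U(s,b,a)=\max_{\phi:\,b(\phi)>0}Q^*(s,e_\phi,a).
\]
The constant cap $\Qmax$ is also allowed. It equals $\tQ_{\max}$ when $\Qmax=\Rmax/(1-\gamma)$.

\begin{definition}[Value Estimate, from \cite{lee}]
The algorithm stores samples $z_i$ with values $y_i\ge0$. A tuple $z=(s,b,a)$ is \emph{seeded} if the vertex $e_\phi$ closest to $b$ has $\|b-e_\phi\|_1\le\epsilon/(L(1+\gamma))$. In that case $\tQ(z)=Q^*(s,e_\phi,a)$. For any other tuple,
\begin{equation}\label{eq:estimate}
\tQ(z)=\frac1k\sum_j\min\{y_j+2L\,d(z,z_j),\,U(z)\},
\end{equation}
where $j$ runs over the $k$ nearest samples and a missing neighbor contributes $U(z)$. A tuple is \emph{known} if it is seeded or has $k$ samples within distance $\rho$.
\end{definition}

We write $\tQ_t$ for the estimate at the start of step $t$, $\pi_t$ for its greedy policy, $\tV_t(x)=\max_a\tQ_t(x,a)$, and $z_t=(x_t,\pi_t(x_t))$. Note that $0\le\tQ_t\le\Qmax$, and that $|\tQ_t-Q^*|\le\epsilon$ on seeded tuples.

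\subsection{Algorithm}

The original algorithm stores $z_t$ whenever it is unknown, together with the observed reward and successor. It then solves
\begin{equation}\label{eq:original}
y_i=r_i+\gamma\tV(x_i')\qquad\text{for all samples }i.
\end{equation}
Algorithm~\ref{alg:checked} replaces \eqref{eq:original}. It simulates a backup $v_t$ at the current tuple. An unknown tuple is stored with this value. At a known tuple, the neighbors' values are lowered if the estimate is well above $v_t$.

\begin{algorithm}[ht]
\caption{Step $t$ of Checked \BC{} (the sample set is initially empty)}\label{alg:checked}
\begin{algorithmic}[1]
\State $z_t\gets(x_t,\pi_t(x_t))$
\If{$z_t$ is not seeded}
\State Draw $h_t=\lceil 2(\Qmax/\epsilon)^2\log(4t(t+1)/\delta)\rceil$ independent states $\xi_i\sim P(\cdot\mid z_t)$
\State $v_t\gets R(z_t)+\frac{\gamma}{h_t}\sum_i\tV_t(\xi_i)+\epsilon/2$
\If{$z_t$ is unknown}
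\State Store $z_t$ with value $\min\{v_t,\Qmax\}$ \Comment{insertion}
\ElsIf{$\tQ_t(z_t)>v_t+3\epsilon$}
\State $y_j\gets\min\{y_j,v_t+\epsilon\}$ for the $k$ nearest samples $j$ \Comment{correction}
\EndIf
\EndIf
\State Execute the action of $z_t$; let $x_{t+1}$ be the successor, or a new initial state if $\ell_t=1$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Sample Complexity}

The analysis consists of three lemmas, each proved in full in the supplementary material. The first bounds the number of insertions, under either rule.

\begin{lemma}[Sample Count]\label{lem:packing}
At most $kN$ samples are ever stored.
\end{lemma}

Call a step an \emph{update} if it makes an insertion or a correction. Under either rule, whether step $t$ is an update is decided before its real transition, and $\tQ_{t+1}=\tQ_t$ if it is not. These two facts, greediness, and $0\le\tQ_t\le\Qmax$ are all that the next lemma uses about the algorithm.

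\begin{definition}[Sound Run]
A run is $n$-sound if
\begin{enumerate}
\item[(a)] $\tQ_t\ge Q^*-\epsilon/(1-\gamma)$ on $Z$ at every step;
\item[(b)] $\tQ_t(z_t)\le B\tQ_t(z_t)+4\epsilon$ at every step that is not an update;
\item[(c)] at most $n$ steps are updates.
\end{enumerate}
\end{definition}

\begin{lemma}[Drift]\label{lem:drift}
Let $\epsilon\le\Qmax/6$. The probability that the run is $n$-sound and has more than
\[
\frac{2\Qmax}{\epsilon}\Big(\frac45(n+1)+\log\frac2\delta\Big)
\]
mistakes is at most $\delta/2$.
\end{lemma}

Condition (b) concerns only the tuple actually visited, so we need no concentration bound that is uniform over queries.

\begin{lemma}[Soundness]\label{lem:sound}
Let $k\ge6\Qmax/\epsilon$. With probability at least $1-\delta/2$, the run of Algorithm~\ref{alg:checked} is $\frac76kN$-sound.
\end{lemma}

\begin{theorem}[Checked \BC{} is PAC Optimal]\label{thm:main}
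Suppose that Assumption~\ref{ass:lip} holds and that $k\ge(\Qmax/\epsilon)^2$, as is the case throughout the range \eqref{eq:range}. With probability at least $1-\delta$, Algorithm~\ref{alg:checked} makes at most
\[
m_0=\frac{2\Qmax}{\epsilon}\Big(kN+\log\frac2\delta\Big)
\]
mistakes. In particular, \eqref{eq:claim} then fails on at most $m_0$ of the steps with $\ell_t\ge\frac1{1-\gamma}\log\frac{\Rmax}{\epsilon}$. Without resets, it fails on at most $m_0$ steps in all.
\end{theorem}

\begin{proof}
If $\epsilon>\Qmax/6$, no step is a mistake. Otherwise $k\ge6\Qmax/\epsilon\ge36$, so $\frac45(\frac76kN+1)\le kN$. Lemmas~\ref{lem:drift} and~\ref{lem:sound} now give the first claim. For the stated values of $\ell_t$,
\[
\gamma^{\ell_t}\Qmax\le e^{-(1-\gamma)\ell_t}\frac{\Rmax}{1-\gamma}\le\frac{\epsilon}{1-\gamma},
\]
so a step that violates \eqref{eq:claim} is a mistake.
\end{proof}

Inequality \eqref{eq:claim} can fail only if $\Rmax>7\epsilon$. In that case $m_0$ is smaller than the printed bound $m_0\log(\Rmax/\epsilon)$.

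\subsection{Analysis of the Original Update Rule}

The drift argument does not depend on our change to the algorithm. Corollary~3.2 of \cite{lee} asserts that the original rule has Bellman error between $-\epsilon$ and $2\epsilon$ with high probability. Whenever that error bound does hold, Lemmas~\ref{lem:packing} and~\ref{lem:drift} replace the whole remainder of the original proof.

\begin{proposition}[Original Rule]\label{prop:original}
Run \BC{} with rule \eqref{eq:original} and $k\ge(\Qmax/\epsilon)^2$. Let $\mathcal E$ be the event that, for all $t$, we have $\tQ_t\ge B\tQ_t-\epsilon$ on $Z$ and $\tQ_t\le B\tQ_t+2\epsilon$ on the known tuples of $Z$. The probability that $\mathcal E$ holds and there are more than $m_0$ mistakes is at most $\delta/2$.
\end{proposition}

The next section shows that $\mathcal E$ need not have probability close to one.

\section{Counterexamples}\label{sec:examples}

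We give three finite examples. The first refutes the printed theorem for Algorithm~1 of \cite{lee}. The second shows that switching to the constant cap does not save it. Both work for any $2\le T\le\infty$ and any tie-breaking. The third concerns resets.

Throughout, $\gamma=0.1$, $\epsilon=0.001$, $\Rmax=1$, $\Qmax=\tQ_{\max}=10/9$ and $\alpha=1$. The tolerance in \eqref{eq:claim} is then below $0.008$. For fixed $N$, the range \eqref{eq:range} contains integers once $\delta$ is small, and its lower end tends to infinity as $\delta\to0$.

Each example has two latent MDPs with the same transitions. The belief therefore never moves, and we omit it. State-action pairs fall into classes with identical rewards and transitions, and pairs in different classes are at distance $1$. Unless stated otherwise, each pair is its own class and the prior is uniform. Both model assumptions of \cite{lee} hold, with $L_R=1$ and $L_P=2$, and Assumption~\ref{ass:lip} holds for any $L\ge10/9$. No reachable tuple is seeded. A neighbor from another class contributes exactly $U(z)$ to \eqref{eq:estimate}, since $2L>\Qmax$.

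\medskip\noindent\textbf{Clipped Gamble:}
The states are $c$, \emph{win} and \emph{lose}, and episodes start at $c$. The states win and lose pay $1$ and $0$ and return to $c$. At $c$, the action \emph{gamble} pays $0$ and leads to win or lose with equal probability. The action \emph{safe} pays $0.04$ and leads to lose. The two latent MDPs coincide, so the best-case cap is $U=Q^*$ and hence $\tQ\le Q^*$. With $w=\gamma V^*(\text{lose})$,
\[
Q^*(c,\text{gamble})=0.05+w,\qquad Q^*(c,\text{safe})=0.04+w,\qquad w=\gamma^2(0.05+w)<0.001.
\]

Toss the coins for the gambles in advance. With probability at least $1/2$, at least half of the first $k$ are losses. Under \eqref{eq:original}, a lost gamble has value at most $w$, while a won gamble is clipped in \eqref{eq:estimate} to at most $0.05+w$. Once these $k$ samples are stored, no further gamble is stored, and forever after
\[
\tQ(c,\text{gamble})\le0.025+w<0.04\le\tQ(c,\text{safe}).
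\]
So the agent gambles at most $k$ times. On each of its infinitely many other visits to $c$, we have $V^{\pi_t}(c)\le Q^*(c,\text{safe})=V^*(c)-0.01$. This contradicts the printed theorem for every $\delta<1/2$ and every $k$ in \eqref{eq:range}.

\medskip\noindent\textbf{Lucky Neighbors:}
Add three blocks $S_1,S_2,S_3$ of $k^3$ states each. The actions are safe and one action $a_W$ for each set $W$ of $k$ block states. Let $\mu$ choose one of $\{c\},S_1,S_2,S_3$ uniformly, and then a uniform state in it. Initial states, and successors of win and lose, are drawn from $\mu$. The pair $(c,\text{safe})$ now pays $0.07$ and leads to lose. All pairs $(c,a_W)$ and all pairs at block states are gambles as before.

This describes the first latent MDP, which has prior $0.99$. The second pays $1$ everywhere, so the best-case cap equals the constant cap. Every gamble at $c$ is worse than safe by $0.99\,(0.07-0.05)>0.008$. A belief reward exceeds the reward listed above by between $0$ and $0.01$.

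The four classes are the gambles, the pair $(c,\text{safe})$, the pairs at win, and the pairs at lose. Distinct pairs of one class are at distance $\rho$, with two exceptions:
\begin{itemize}
\item pairs in different blocks are at distance $5\rho/4$;
\item $(c,a_W)$ and $(s,a)$ are at distance $3\rho/4$ if $s\in W$.
\end{itemize}
The triangle inequality holds because $5/4\le2\cdot3/4$. A minimal cover has at most three gambles and one pair from each other class, and $N=6$ for every $k$.

Let $k\to\infty$. The first $k$ gambles are stored, after which every $(c,a_W)$ is known. Each gamble takes place at $c$ with conditional probability at most $1/4$. So with probability $1-o(1)$, at most $0.3k$ gambles are ever stored at $c$. Each block collects samples until its own and those gambles at $c$ number $k$. It thus ends with between $0.7k$ and $k$ samples, taken on the first visits to it.

With probability $1-o(1)$, these block samples lie at distinct states. There are at least $2.1k$ of them, and each outcome is a fair coin tossed after the decision to store. So with probability $1-o(1)$, at least $k$ are wins. Let $W$ consist of the states of $k$ such wins. These samples are exactly the $k$ nearest neighbors of $(c,a_W)$. Since $\tV(\text{win})\ge1$ always, we have $\tQ(c,a_W)\ge0.1$ from then on.

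The class of lose eventually holds $k$ samples, and then $\tV(\text{lose})\le0.01+\gamma\Qmax+\epsilon<0.13$. If $(c,\text{safe})$ also holds $k$ samples, then
\[
\tQ(c,\text{safe})\le0.08+0.013<0.1.
\]
So with probability $1-o(1)$, safe is chosen at $c$ only finitely often, and every later visit to $c$ violates \eqref{eq:claim}.

\medskip\noindent\textbf{Short Chain:}
Let $T$ be finite, and let episodes start at the left end of a deterministic chain $0\to1\to\dots\to T$ with zero rewards. At state $T$, one action pays $1$ in the first latent MDP and $0$ in the second. The other pays $3/4$ in both. An absorbing state with zero reward follows.

The agent is always reset before it acts at $T$. Its estimate there remains the best-case cap, which favors the first action, worth only $1/2$. At state $T-1$ the greedy policy therefore loses $\gamma/4=0.025$, in every episode and under either update rule. Thus \eqref{eq:claim} cannot be extended to the last steps of an episode.

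\section{Discussion}

The PAC guarantee rests on three facts: the estimate is optimistic, it rarely changes, and its Bellman error at the visited tuple is small whenever it does not change. One bounded potential turns these into a mistake bound, with no auxiliary MDP and no logarithmic loss from truncation.

The original rule can violate the first fact by clipping single noisy outcomes, and the third by letting the greedy action select favorable neighbors. The checked rule avoids both, at a cost of $h_t$ simulated successors at step $t$. Where $B\tQ_t(z_t)$ can be computed exactly, it can serve as $v_t$ and no simulation is needed.

Our second example uses a metric tailored to $k$. We do not know whether the original rule with the constant cap meets the printed bound for, say, low-dimensional Euclidean metrics.

\begin{thebibliography}{99}
\bibitem{bbs} A. Barto, S. Bradtke and S. Singh. Learning to act using real-time dynamic programming. \emph{Artificial Intelligence} 72, 1995.
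\bibitem{efroni} Y. Efroni, N. Merlis, M. Ghavamzadeh and S. Mannor. Tight regret bounds for model-based reinforcement learning with greedy policies. \emph{NeurIPS}, 2019. arXiv:1905.11527.
\bibitem{hajek} B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Advances in Applied Probability} 14, 1982.
\bibitem{hzg} J. He, D. Zhou and Q. Gu. Nearly minimax optimal reinforcement learning for discounted MDPs. \emph{NeurIPS}, 2021. arXiv:2010.00587.
\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{JASA} 58, 1963.
\bibitem{kakade} S. Kakade. \emph{On the Sample Complexity of Reinforcement Learning}. PhD thesis, University College London, 2003.
\bibitem{kkl} S. Kakade, M. Kearns and J. Langford. Exploration in metric state spaces. \emph{ICML}, 2003.
\bibitem{ks} M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning} 49, 2002.
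\bibitem{lee} G. Lee, S. Choudhury, B. Hou and S. Srinivasa. Bayes-CPACE: PAC optimal exploration in continuous space Bayes-adaptive Markov decision processes. arXiv:1810.03048, 2018.
\bibitem{pp13} J. Pazis and R. Parr. PAC optimal exploration in continuous space Markov decision processes. \emph{AAAI}, 2013.
\bibitem{pp16} J. Pazis and R. Parr. Efficient PAC-optimal exploration in concurrent, continuous state MDPs with delayed updates. \emph{AAAI}, 2016.
\bibitem{pph} J. Pazis, R. Parr and J. How. Improving PAC exploration using the median of means. \emph{NeurIPS}, 2016.
\bibitem{sll06} A. Strehl, L. Li and M. Littman. PAC reinforcement learning bounds for RTDP and Rand-RTDP. AAAI Workshop Technical Report WS-06-11, 2006.
\bibitem{sll09} A. Strehl, L. Li and M. Littman. Reinforcement learning in finite MDPs: PAC analysis. \emph{JMLR} 10:2413--2444, 2009.
\end{thebibliography}

\section{Supplementary Material}

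\subsection{Proof of Lemma~\ref{lem:packing}}

When a sample is stored, fewer than $k$ earlier samples lie within distance $\rho$ of it. Give it a color in $\{1,\dots,k\}$ that none of those has. Samples of one color are then pairwise more than $\rho$ apart. Extend them to a maximal subset of $Z$ with this property. That subset is a $\rho$-cover by maximality. It is a minimal cover because none of its points covers another. So each color is used at most $N$ times. \qed

\subsection{Proof of Lemma~\ref{lem:drift}}

Let $I_t$ and $J_t$ indicate that step $t$ is a mistake and an update, respectively. Let $\sigma_t$ indicate that (a)--(c) hold for the first $t$ steps, with $\sigma_0=1$. Write $\E_t$ for expectation given everything before the real transition of step $t$. This information determines $I_t$, $J_t$ and $\sigma_t$. Define
\[
D_t=\tV_t-V^{\pi_t},\qquad
G_t=\Big(D_t(x_t)-\frac{4\epsilon}{1-\gamma}-\gamma^{\ell_t}\Qmax\Big)^+\in[0,\Qmax].
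\]

\noindent\textbf{The potential rises at mistakes.}
Suppose that $\sigma_t=1$ and $J_t=0$. Since $\tV_t(x_t)=\tQ_t(z_t)$, subtracting the Bellman equation of $\pi_t$ from (b) gives
\[
D_t(x_t)\le4\epsilon+\gamma\,\E_{x'\sim P(\cdot\mid z_t)}D_t(x').
\]
If $\ell_t=1$, this forces $G_t=0$, because $D_t\le\Qmax$. If $\ell_t>1$, then $x_{t+1}\sim P(\cdot\mid z_t)$, $\ell_{t+1}=\ell_t-1$ and $D_{t+1}=D_t$. In both cases it follows that $G_t\le\gamma\,\E_tG_{t+1}$. By (a), a mistake has $G_t>\epsilon/(1-\gamma)$. Therefore
\begin{equation}\label{eq:drift}
\E_tG_{t+1}-G_t\ \ge\ (1-\gamma)\E_tG_{t+1}\ \ge\ (1-\gamma)G_t\ \ge\ \epsilon I_t.
\end{equation}

\noindent\textbf{From drift to a tail bound.}
Put $Y_t=2-G_t/\Qmax\in[1,2]$ and $\lambda=\epsilon/(2\Qmax)\le1/12$. If $\sigma_t=1$ and $J_t=0$, then \eqref{eq:drift} gives
\[
\E_tY_{t+1}\le Y_t-2\lambda I_t\le(1-\lambda I_t)Y_t\le e^{-\lambda I_t}Y_t.
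\]
If $J_t=1$, then $Y_{t+1}\le2Y_t\le e^{4/5-\lambda I_t}Y_t$, since $\log2+1/12<4/5$. As $\sigma_t\le\sigma_{t-1}$, the variables
\[
M_t=\sigma_t\,Y_{t+1}\exp\sum_{u\le t}\Big(\lambda I_u-\frac45J_u\Big)
\]
satisfy $\E_tM_t\le M_{t-1}$. Hence $\E M_t\le\E M_0\le2$. On an $n$-sound run, $M_t\ge\exp(\lambda\sum_{u\le t}I_u-4n/5)$. Letting $t\to\infty$, monotone convergence gives
\[
\E\Big[\mathbf 1\{\text{$n$-sound}\}\,\exp\Big(\lambda\sum_uI_u\Big)\Big]\le2e^{4n/5}\le e^{4(n+1)/5}.
\]
Markov's inequality finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:sound}}

Hoeffding's inequality \cite{hoeffding} says that the mean of $h$ independent variables in $[0,\Qmax]$ is more than $\eta$ from its expectation with probability at most $2\exp(-2h\eta^2/\Qmax^2)$. Both $\tV_t$ and $z_t$ are fixed before the draws of step $t$. So we may apply it conditionally with $\eta=\epsilon/2$, and the failure probability at step $t$ is at most $\delta/(2t(t+1))$. These probabilities sum to $\delta/2$. We may thus assume that every unseeded step has
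\begin{equation}\label{eq:backup}
B\tQ_t(z_t)\le v_t\le B\tQ_t(z_t)+\epsilon.
\end{equation}

\noindent\textbf{(a)} We show by induction that every sample has $y_i\ge Q^*(z_i)-\epsilon$. Suppose this holds at the start of step $t$. By Assumption~\ref{ass:lip} and $U\ge Q^*$, each term of \eqref{eq:estimate} is at least $Q^*(z)-\epsilon$. So is a seeded estimate. Hence
\begin{equation}\label{eq:optimism}
\tQ_t\ge Q^*-\epsilon,\qquad\text{and so}\qquad B\tQ_t\ge Q^*-\epsilon.
\end{equation}
By \eqref{eq:backup}, $v_t\ge Q^*(z_t)-\epsilon$, so an insertion preserves the hypothesis. A correction preserves it too, because $v_t+\epsilon\ge Q^*(z_t)\ge Q^*(z_j)-L\rho$ and $L\rho=\epsilon/2$. Thus \eqref{eq:optimism} holds at every step, and it implies (a).

\medskip\noindent\textbf{(b)} At a seeded tuple, \eqref{eq:optimism} gives $\tQ_t\le Q^*+\epsilon\le B\tQ_t+2\epsilon$. At any other step without an update, $\tQ_t(z_t)\le v_t+3\epsilon\le B\tQ_t(z_t)+4\epsilon$.

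\medskip\noindent\textbf{(c)} Before a correction, the $k$ neighbors' values average at least $\tQ_t(z_t)-2L\rho>v_t+2\epsilon$. Afterwards each is at most $v_t+\epsilon$, so their sum falls by more than $k\epsilon$. By Lemma~\ref{lem:packing} there are at most $kN$ values. Each stays in $[0,\Qmax]$ and never rises. So there are at most $N\Qmax/\epsilon\le kN/6$ corrections, in addition to at most $kN$ insertions. \qed

\subsection{Proof of Proposition~\ref{prop:original}}

As in Theorem~\ref{thm:main}, we may assume that $\epsilon\le\Qmax/6$, so that $k\ge36$. On $\mathcal E$, iterating $\tQ_t\ge B\tQ_t-\epsilon$ gives $\tQ_t\ge B^j\tQ_t-\epsilon/(1-\gamma)$ for every $j$. Letting $j\to\infty$ yields (a). A step that is not an update visits a known tuple, which yields (b). Lemma~\ref{lem:packing} yields (c) with $n=kN$. Since $\frac45(kN+1)\le kN$, Lemma~\ref{lem:drift} gives the claim. \qed

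\end{document}
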